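# A Square Root Law for the Maximum Deviation of Affine Equivariant Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** How far can a location estimate be moved by replacing $m$ of $n$ observations, if all that is known about the clean data is that they lie in a ball of unit diameter? On the line the smallest possible answer is $1/(\lceil n/m\rceil-2)$ (Croux 1996). For affine equivariant estimators in $\mathbb R^d$ we determine this minimax deviation for all $n$, $m$ and $d$, up to a factor of order $\sqrt{\log(d+1)}$. It is finite exactly when $s=\lceil n/m\rceil-d-1$ is positive. In high dimensions the univariate law $1/s$ gives way to a square root law. If $s,d\to\infty$ with $s^2\log d=o(d)$, the minimax deviation is asymptotic to $1/(2\sqrt s)$, and the maximum likelihood estimator of a multivariate Student distribution, extended to degenerate data, is asymptotically minimax. Among estimators with values in the convex hull of the data, $s\log d=o(d)$ suffices. We also obtain the exact asymptotic trade-off between the effect of one contaminant and the breakdown point, both taken in the worst case over all data sets.

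**Key words:** Affine equivariance, Breakdown point, Maximum deviation, Minimax, Multivariate $t$ distribution, Trimmed mean.

**AMS subject classifications:** 62F35, 62G35, 62H12

## 1 Introduction

In exploratory work one needs guarantees that hold before any model has been chosen. The breakdown point is such a guarantee, but it only says that a contaminated estimate stays bounded. Estimators with a high breakdown point can still react violently to a few observations (Rousseeuw 1994). Croux (1996) measured this by the *maximum deviation curve*, the largest change that $m$ contaminants can cause relative to the range of the clean data. He showed that the minimax value for univariate location is $1/(\lceil n/m\rceil-2)$ and that trimmed means nearly attain it. His upper bounds depend on ordering the sample. This paper treats the multivariate problem.

A data set is a family $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. Throughout, an *estimator* is a Borel function $T_n$ of $X$, symmetric in the observations, such that

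$$T_n(AX+b)=AT_n(X)+b\quad\text{for all nonsingular }A\text{ and all }b\in\mathbb R^d. \tag{1.1}$$

Let $N_m(X)$ consist of the data sets that differ from $X$ in at most $m$ observations.

**Definition:**

$$\mathrm{MDC}(m,T_n)=\sup\{\|T_n(X')-T_n(X)\|;\ \|x_i\|\le \tfrac12\text{ for all }i,\ X'\in N_m(X)\}. \tag{1.2}$$

The infimum of (1.2) over all estimators is the *minimax deviation* $\mathrm{MDC}^*(m,n,d)$. We write $\mathrm{MDC}^\circ(m,T_n)$ for the supremum in (1.2) when the contaminants must also lie in the ball. For $d=1$, (1.2) is Croux's definition. Lemma 1 shows that the choice of the Euclidean norm plays no role.

We say that $T_n$ *resists* $r$ contaminants if it is bounded on $N_r(X)$ for every $X$. As in Croux (1996), the breakdown point $\varepsilon^*(T_n)$ is the smallest $r/n$ for which this fails.

Several related notions have been studied. Ke and Avella Medina (2026) compute the deviation of univariate M-estimators at a given sample. Iverson et al. (2026) bound the deviation of accurate mean estimators at Gaussian samples, and Chakraborty et al. (2026) study minimax risk under a stability constraint. Brown et al. (2023) construct stable means and covariances for differential privacy, with guarantees for data that pass an outlier test. For Student likelihood estimators, existence, breakdown points and differentiability are known (Kent and Tyler 1991, Dümbgen and Tyler 2005, Dudley et al. 2009). None of these results determines $\mathrm{MDC}^*$, which is uniform over the clean data and minimized over all estimators.

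The answer is governed by

$$s=\lceil n/m\rceil-d-1, \tag{1.3}$$

so that Croux's theorem reads $\mathrm{MDC}^*(m,n,1)=1/s$. Our main result, Theorem 5, states that $\mathrm{MDC}^*$ is infinite for $s\le0$. For $s\ge1$ it is of the order

$$\Delta(s,d)=\frac1s\left(1+\sqrt{\frac{\min(s,d)}{\log(s+1)}}\right) \tag{1.4}$$

up to a factor $O(\sqrt{\log(d+1)})$. We have not removed this factor in general. When $s,d\to\infty$ with $s^2\log d=o(d)$ there is no gap, and $\mathrm{MDC}^*\sim1/(2\sqrt s)$.

Section 2 contains three lower bounds. In Section 3 the Student estimator is shown to be a trimmed mean with very stable weights, which yields the upper bounds. These are combined in Section 4. Section 5 concerns the conflict between breakdown point and local stability, and Section 6 gives two examples.

## 2 Lower Bounds for the Maximum Deviation Curve

For an affine function $f:\mathbb R^d\to\mathbb R$ put $R(f,X)=\max_i f(x_i)-\min_i f(x_i)$. The coordinates of a vector $x$ are written $x[l]$, and $e_1,\dots,e_d$ are the unit vectors.

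**Lemma 1.** *For finite $\delta$, we have $\mathrm{MDC}(m,T_n)\le\delta$ if and only if*

$$|f(T_n(X'))-f(T_n(X))|\le\delta\,R(f,X) \tag{2.1}$$

*for all $X$, all $X'\in N_m(X)$ and all affine $f$. The same holds for $\mathrm{MDC}^\circ$ with $R(f,X\cup X')$ on the right.*

**Proof:** For sufficiency take $f=\langle u,\cdot\rangle$ with $\|u\|=1$. Conversely, let $f$ be nonconstant, let $c$ be its midrange on $X$, and let $R'>R(f,X)$. Choose a nonsingular affine map with first coordinate $(f-c)/R'$, and with the other coordinates so small on $X$ that $X$ is sent into the ball of radius $1/2$. Apply (1.1) and (1.2), and let $R'\downarrow R(f,X)$. For $\mathrm{MDC}^\circ$ use $X\cup X'$ in the same way. $\square$

In particular, $T_n$ resists $m$ contaminants whenever $\mathrm{MDC}(m,T_n)$ is finite. The next lemma is the usual exact fit property (Rousseeuw and Leroy 1987).

**Lemma 2.** *If $T_n$ resists $r$ contaminants, every affine subspace containing at least $n-r$ observations of $Y$ contains $T_n(Y)$.*

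**Proof:** It suffices to treat a hyperplane $\{f=0\}$. Let $A_c$ be a nonsingular affine map that fixes it pointwise and multiplies $f$ by $c>0$. Then $A_cY\in N_r(Y)$, so $f(T_n(A_cY))=cf(T_n(Y))$ is bounded in $c$. $\square$

The first bound applies Croux's telescoping argument on a simplex.

**Theorem 1.** *If $T_n$ resists $r\ge1$ contaminants, then $n>(d+1)r$, and for $1\le m\le r$*

$$\mathrm{MDC}(m,T_n)\ge\mathrm{MDC}^\circ(m,T_n)\ge1\Big/\left\lceil\frac{n-(d+1)r}{m}\right\rceil. \tag{2.2}$$

**Proof:** If $n\le(d+1)r$, put at most $r$ observations at each vertex of a simplex. By Lemma 2 the estimate lies in the hyperplanes of all $d+1$ facets, which is impossible.

Now let $X^j$ have $r$ observations at each of $e_2,\dots,e_d$, have $j$ observations at $e_1$, and have the rest at $0$. Lemma 2 gives $T_n(X^r)=0$ and $T_n(X^{n-dr})=e_1$. One passes from the first data set to the second in $\lceil(n-(d+1)r)/m\rceil$ steps of at most $m$ replacements. The first coordinate of every observation stays in $[0,1]$, so Lemma 1 gives (2.2). $\square$

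For $r=m$ the bound (2.2) equals $1/s$. In high dimensions there is a further obstruction: a typical observation can lie far outside the convex hull of the others, and an estimator cannot ignore all typical observations. We first exploit this with Gaussian data. The proof correlates the estimator with the score, as in lower bounds for private estimation (Cai et al. 2021). Iverson et al. (2026) use a related resampling of blocks.

**Theorem 2.** *Let $T_n$ resist $r$ contaminants, let $1\le m\le r$, and let $a$ be an integer with $1\le a\le d$. With $N=\lceil(n-(d-a)r)/m\rceil$ we have*

$$\mathrm{MDC}(m,T_n)\ge\frac{\sqrt a}{2N\sqrt{2\log N}}. \tag{2.3}$$

**Proof:** Suppose $\delta=\mathrm{MDC}(m,T_n)$ is finite. Theorem 1 gives $N\ge3$. Put $r$ observations at each of $e_{a+1},\dots,e_d$. Divide the others into $N$ blocks of size at most $m$, and place block $i$ at a point $g_i$ of $E=\mathrm{span}(e_1,\dots,e_a)$. Call the estimate $\tau(g)$. It lies in $E$ by Lemma 2.

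For $y\in E$, the nonsingular affine map $x\mapsto x+(1-\sum_{l>a}x[l])y$ translates $E$ by $y$ and fixes $e_{a+1},\dots,e_d$. Hence

$$\tau(g_1+y,\dots,g_N+y)=\tau(g)+y. \tag{2.4}$$

Moving the observations to $0$ one at a time shows that $\|T_n(X)\|\le2n\delta\max_i\|x_i\|$ for every $X$. So $\tau$ grows at most linearly.

Let the $g_i$ be independent standard normal vectors in $E$. Take expectations in (2.4), differentiate the shifted normal density at $y=0$, and take the trace. This gives

$$a=\sum_{i=1}^N\mathbb E\langle\tau(g),g_i\rangle .$$

Let $g^{(i)}$ arise from $g$ by moving block $i$ onto some fixed other block. It is independent of $g_i$, so $\mathbb E\langle\tau(g^{(i)}),g_i\rangle=0$.

Apply (2.1) with $g^{(i)}$ as the clean data and with $f=\langle\cdot,g_i\rangle$ on $E$. The values of $f$ at $e_{a+1},\dots,e_d$ are free, and we choose them so as not to enlarge the range. Then

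$$\langle\tau(g)-\tau(g^{(i)}),g_i\rangle\le\delta\Big(\max_{j\ne i}\langle g_j,g_i\rangle-\min_{j\ne i}\langle g_j,g_i\rangle\Big).$$

Given $g_i$, the right side has expectation at most $2\delta\|g_i\|\sqrt{2\log N}$. Therefore $a\le2N\delta\sqrt{2a\log N}$. $\square$

The logarithm comes from the largest inner product between two observations. To obtain a sharp constant we use a configuration in which the relevant inner products are controlled exactly. It is built from Hadamard matrices and parallel lines, in the manner of Wocjan and Beth (2005). Similar systems of vectors give spaces with large projection constants (König 1985). Call an estimator *internal* if $T_n(X)$ always lies in the convex hull of $X$.

**Theorem 3.** *Let $s\ge1$ be given by (1.3). Let $q$ be a prime with $q^2>s$, and let $K$ be an integer with $2\le K\le q+1$ and $2Kq^2\le d$. Put*

$$\kappa=\frac{K-1}{Kq},\qquad\theta=2\sqrt{\frac{\log d}{d}}.$$

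*Then every estimator satisfies*

$$\mathrm{MDC}(m,T_n)\ge\frac{\kappa}{2(1+q^2\theta)}, \tag{2.5}$$

*and every internal estimator satisfies*

$$\mathrm{MDC}(m,T_n)\ge\frac{\kappa-\theta}{2}. \tag{2.6}$$

**Proof:** Suppose $\delta=\mathrm{MDC}(m,T_n)$ is finite, so that Lemma 2 holds with $r=m$.

*Step 1: a matrix.* Let $h$ be the largest power of two with $N:=Kqh\le d$. Then $h>q$ and $N>d/2$. Fix $q$ columns of a Hadamard matrix of order $h$.

Choose $K$ parallel classes of lines in the affine plane over $\mathbb F_q$, and match the $q$ points of each line with the $q$ columns. A line and a row of the Hadamard matrix then define a vector in $\mathbb R^{q^2}$, with entries $\pm1$ on the line and $0$ elsewhere. Let the $qh$ vectors of class $c$ be the rows of $U_c$. Orthogonality of the Hadamard columns gives $U_c^\top U_c=hI$.

Stack the $U_c$ into an $N\times q^2$ matrix $U$ and put

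$$\Phi=UU^\top-\mathrm{diag}(U_1U_1^\top,\dots,U_KU_K^\top).$$

Lines of different classes meet in one point. So $\Phi$ has entries in $\{0,\pm1\}$, and its diagonal is zero. Moreover $\Phi U=\Lambda U$, where $\Lambda=(K-1)h=\kappa N$. Since $U$ has rank $q^2$, and $\Phi\preceq UU^\top$ has at most $q^2$ positive eigenvalues, $\Lambda$ has multiplicity exactly $q^2$.

The columns $v_1,\dots,v_N$ of $I-\Phi/\Lambda$ therefore span a space $V\subset\mathbb R^N$ of dimension $N-q^2$, and

$$v_j[j]=1,\qquad|v_j[i]|\le1/\Lambda\quad(i\ne j). \tag{2.7}$$

*Step 2: the data.* Divide the observations into $L=\lceil n/m\rceil=d+1+s$ blocks of size at most $m$. The space $V\times\mathbb R^{L-N}$ has dimension $L-q^2\le d$, and we identify it with a subspace of $\mathbb R^d$. Place the last $L-N$ blocks at the unit vectors of the second factor.

Whenever the first $N$ blocks lie in $V$, so does the estimate, by Lemma 2. A linear function on $V$ extends to $\mathbb R^d$ with arbitrary values at the last $L-N$ blocks. These blocks can thus be ignored when computing ranges in (2.1).

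For $\sigma\in\{\pm1\}^N$ place block $j\le N$ at $\sigma_jv_j$, and call the estimate $\tau(\sigma)\in V$. Taking $\sigma$ uniform, we bound $\mathbb E\langle\sigma,\tau(\sigma)\rangle$ from both sides. Coordinates and inner products are those of $\mathbb R^N$.

*Step 3: the upper estimate.* Let $\tau_i$ be the estimate after block $i$ has been moved to $0$. It does not depend on $\sigma_i$. By (2.7), coordinate $i$ has range at most $2/\Lambda$ on the modified data. Hence $|\tau(\sigma)[i]-\tau_i[i]|\le2\delta/\Lambda$, and

$$\mathbb E\langle\sigma,\tau(\sigma)\rangle=\sum_{i=1}^N\mathbb E\,\sigma_i\big(\tau(\sigma)[i]-\tau_i[i]\big)\le\frac{2\delta}{\kappa}. \tag{2.8}$$

*Step 4: the lower estimate.* The function $f=\langle\sigma,\cdot\rangle$ is nearly constant on the data:

$$f(\sigma_jv_j)=1-\sigma_j(\Phi\sigma)_j/\Lambda .$$

Put $\eta=\max_j|(\Phi\sigma)_j|/\Lambda$. Each $(\Phi\sigma)_j$ is a sum of at most $N$ independent signs. Since $2N>d\ge16$,

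$$\mathbb E\eta\le\sqrt{2N\log(2N)}/\Lambda\le\theta/\kappa .$$

For an internal estimator $f(\tau(\sigma))\ge1-\eta$, and (2.8) gives (2.6).

For a general estimator, extend $\sigma_1v_1$ to a maximal affinely independent family of block positions. This family has at least $L-q^2$ members. Move the remaining blocks, at most $q^2$ in number, onto $\sigma_1v_1$ one at a time. Throughout, $f$ has range at most $2\eta$.

At the end the data occupy the vertices of a simplex, and every vertex other than $\sigma_1v_1$ carries a single block. By Lemma 2 the final estimate is $\sigma_1v_1$. Therefore

$$f(\tau(\sigma))\ge f(\sigma_1v_1)-2q^2\delta\eta .$$

Since $\Phi_{11}=0$, we have $\mathbb Ef(\sigma_1v_1)=1$. With (2.8) this gives $1-2q^2\delta\theta/\kappa\le2\delta/\kappa$, which is (2.5). $\square$

## 3 Student Estimators as Trimmed Means

The univariate trimmed mean discards a fixed amount of mass, and a retained observation is still retained when new observations are added. We construct affine invariant weights with essentially these two properties. Monotonicity of leverage-based weights has been used by Cohen and Peng (2015) and, for a largest outlier-free subset, by Brown et al. (2023). The passage to polynomials of higher degree follows an idea of Barvinok (2014).

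Let $\phi_p(x)$ be the vector of the $D_p=\binom{d+p}{p}$ monomials of degree at most $p$. Fix real constants $k_1,k_2,\ldots\ge0$, of which finitely many are nonzero. For a data set of any size, for $\rho>0$ and for weights $\lambda_j\in[0,1]$, put

$$M_p(\lambda)=\rho I+\sum_j\lambda_j\phi_p(x_j)\phi_p(x_j)^\top,\qquad
\Psi_i(\lambda)=\Big(1+\sum_pk_p\,\phi_p(x_i)^\top M_p(\lambda)^{-1}\phi_p(x_i)\Big)^{-1}. \tag{3.1}$$

The map $\Psi$ is continuous, and it is nondecreasing in $\lambda$ and in $\rho$. Its iterates starting from $(1,\dots,1)$ therefore decrease to a fixed point $\lambda^\rho(X)$. Induction along the iterates gives the comparison rule

$$\lambda\le\Psi(\lambda)\ \Longrightarrow\ \lambda\le\lambda^\rho(X). \tag{3.2}$$

By (3.2), $\lambda^\rho(X)$ is nondecreasing in $\rho$. Define the Borel functions

$$\lambda(X)=\lim_{\rho\downarrow0}\lambda^\rho(X),\qquad w(X)=\sum_i\lambda_i(X).$$

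**Lemma 3.** *The weights $\lambda(X)$ are affine invariant and have the following properties.*

*(a) $w(X)\ge|X|-\sum_pk_pD_p$.*

*(b) If $Y$ is a subfamily of $X$, then $\lambda_i(Y)\le\lambda_i(X)$ for all observations of $Y$, and $w(X)-w(Y)\le|X|-|Y|$.*

*(c) With $\lambda=\lambda(X)$, every polynomial $\psi$ of degree at most $p$ satisfies*

$$k_p\lambda_i\psi(x_i)^2\le(1-\lambda_i)\sum_j\lambda_j\psi(x_j)^2\quad\text{for all }i.$$

**Proof:** We have $\phi_p(Ax+b)=L_p\phi_p(x)$ with $L_p$ nonsingular. Transforming the data thus amounts to replacing $\rho I$ by $\rho(L_p^\top L_p)^{-1}$ in (3.1). For the finitely many relevant $p$, these matrices lie between $c\rho I$ and $C\rho I$ for some $c,C>0$. By (3.2),

$$\lambda^{c\rho}(X)\le\lambda^\rho(AX+b)\le\lambda^{C\rho}(X),$$

and invariance follows.

The fixed point equation can be written as

$$1-\lambda_i^\rho=\lambda_i^\rho\sum_pk_p\,\phi_p(x_i)^\top M_p^{-1}\phi_p(x_i). \tag{3.3}$$

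Summing over $i$ gives

$$|X|-\sum_i\lambda_i^\rho=\sum_pk_p\big(D_p-\rho\,\mathrm{tr}\,M_p^{-1}\big), \tag{3.4}$$

which proves (a).

The vector $\lambda^\rho(Y)$, extended by zeros, satisfies $\lambda\le\Psi(\lambda)$ for the data set $X$. Hence $\lambda^\rho(Y)\le\lambda^\rho(X)$. Each $M_p$ is then at least as large for $X$ as for $Y$, and so is the right side of (3.4). Letting $\rho\downarrow0$ proves (b).

Finally write $\psi=\beta^\top\phi_p$. The Cauchy–Schwarz inequality gives

$$\psi(x_i)^2\le\big(\phi_p(x_i)^\top M_p^{-1}\phi_p(x_i)\big)\,\beta^\top M_p\beta .$$

Multiply by $k_p\lambda_i^\rho$, use (3.3), and let $\rho\downarrow0$ to obtain (c). $\square$

Suppose from now on that

$$W=n-\sum_pk_pD_p>0 .$$

Then

$$T_n(X)=\frac1{w(X)}\sum_i\lambda_i(X)\,x_i \tag{3.5}$$

is an internal estimator. When $k_1=k>0$ and all other $k_p$ vanish, so that $W=n-(d+1)k$, we denote it by $S_n^k$ and call it the *Student estimator*. The next proposition explains the name. Its computation is the reduction to dimension $d+1$ of Kent and Tyler (1991) and Kent et al. (1994).

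**Proposition 1.** *Let $\nu=n/k-d>1$. If the likelihood equations of the $d$-variate $t$ distribution with $\nu$ degrees of freedom have a solution $(\mu,\Sigma)$ with $\Sigma$ positive definite, then $S_n^k(X)=\mu$.*

**Proof:** Put $\xi_i=(x_i-\mu)^\top\Sigma^{-1}(x_i-\mu)$ and $u_i=(\nu+d)/(\nu+\xi_i)$. The equations are

$$\sum_iu_i(x_i-\mu)=0,\qquad\sum_iu_i(x_i-\mu)(x_i-\mu)^\top=n\Sigma .$$

They imply $\sum u_i\xi_i=nd$, and hence $\sum u_i=n$.

Since $W=k(\nu-1)$, the weights $\lambda_i^*=Wu_i/n=(\nu-1)/(\nu+\xi_i)$ lie in $(0,1)$. They have sum $W$, and they give the data mean $\mu$ and covariance $\Sigma$. For $\rho=0$ it follows that

$$\phi_1(x_i)^\top M_1(\lambda^*)^{-1}\phi_1(x_i)=(1+\xi_i)/W,$$

so that $\Psi(\lambda^*)=\lambda^*$.

For $\rho>0$ we therefore have $\lambda^*\le\Psi(\lambda^*)$, and $\lambda^*\le\lambda^\rho$ by (3.2). In particular $M_1(\lambda^\rho)^{-1}$ stays bounded as $\rho\downarrow0$, and (3.4) gives $w(X)=W$. Thus $\lambda(X)=\lambda^*$. $\square$

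By Kent and Tyler (1991), the maximum likelihood estimate exists and is unique if every affine subspace of dimension $j<d$ contains fewer than $n-(d-j)k$ observations. For $k\ge1$ this covers all data in general position. The limit $\rho\downarrow0$ extends the estimator to the remaining data sets.

**Theorem 4.** *The estimator (3.5) satisfies*

$$\mathrm{MDC}^\circ(m,T_n)\le\frac mW \tag{3.6}$$

*and, for every $p$ with $k_p>m$,*

$$\mathrm{MDC}(m,T_n)\le\frac mW\left(1+\frac n{k_p-m}\right)^{1/(2p)}. \tag{3.7}$$

*For $m\le k$ the Student estimator satisfies*

$$\mathrm{MDC}(m,S_n^k)\le\frac mW+\frac{\sqrt k-\sqrt{k-m}}{2\sqrt W}. \tag{3.8}$$

**Proof:** Let $X$ and $X'$ agree outside a set $B$ of $m$ indices, and let $Y$ consist of the observations outside $B$. Write $\lambda'=\lambda(X')$, $w'=w(X')$ and $\bar w=\max(w(X),w')$. Let $P$ and $P'$ be the probability measures given by the normalized weights on $X$ and $X'$.

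By Lemma 3(b), both $P$ and $P'$ dominate the measure with masses $\lambda_i(Y)/\bar w$ on $Y$. By Lemma 3(a) and (b), this measure has total mass at least $1-m/\bar w\ge1-m/W$. Consequently

$$\Big|\int g\,dP'-\int g\,dP\Big|\le\frac mW\quad\text{whenever }|g|\le\tfrac12. \tag{3.9}$$

Suppose $X$ lies in the ball of radius $1/2$. Let $f=\langle u,\cdot\rangle$ with $\|u\|=1$, and let $g$ be $f$ truncated to $[-\frac12,\frac12]$. Since $f=g$ on $X$, (3.9) yields

$$|f(T_n(X'))-f(T_n(X))|\le\frac mW+\frac1{w'}\sum_{i\in B}\lambda_i'\big(|f(x_i')|-\tfrac12\big)_+ . \tag{3.10}$$

If $X'$ also lies in the ball the sum vanishes, which proves (3.6).

Put

$$b=\sum_{i\in B}\lambda_i',\qquad Q=\sum_{i\in B}\lambda_i'\,(2f(x_i'))^{2p}.$$

Apply Lemma 3(c) to $\psi=(2f)^p$ and sum over $B$. As $|\psi|\le1$ on $Y$, we get $k_pQ\le(m-b)(Q+w')$, that is,

$$(k_p-m+b)\,Q\le(m-b)\,w'. \tag{3.11}$$

For (3.7), let $z_i=\max(1,2|f(x_i')|)$. Consider the distribution with mass $\lambda_i'/m$ at $z_i$ for $i\in B$ and the remaining mass at $1$. By (3.11) its moment of order $2p$ is at most

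$$1+Q/m\le1+n/(k_p-m)=:\zeta^{2p}.$$

Its mean is therefore at most $\zeta$, so $\sum_B\lambda_i'(z_i-1)\le m(\zeta-1)$. The right side of (3.10) is then at most $(m/W)(1+\zeta)/2\le m\zeta/W$.

For (3.8) take $p=1$. We may assume $b>0$. With $t=k-m+b$, (3.11) gives

$$\frac{bQ}{w'}\le\frac{b(m-b)}{t}=2k-m-t-\frac{k(k-m)}t\le\big(\sqrt k-\sqrt{k-m}\big)^2 .$$

By the Cauchy–Schwarz inequality, the last term of (3.10) is at most $\sqrt{bQ}/(2w')$. Since $w'\ge W$, this proves (3.8). $\square$

## 4 The Minimax Deviation

**Theorem 5.** *Let $1\le m\le n$, and let $s$ and $\Delta(s,d)$ be given by (1.3) and (1.4).*

*(a) $\mathrm{MDC}^*(m,n,d)$ is infinite for $s\le0$ and equals $1$ for $s=1$.*

*(b) There is an absolute constant $C$ such that, whenever $s\ge1$,*

$$\tfrac1{13}\,\Delta(s,d)\le\mathrm{MDC}^*(m,n,d)\le C\sqrt{\log(d+1)}\;\Delta(s,d).$$

*(c) If $s,d\to\infty$ with $s^2\log d=o(d)$, then*

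$$\mathrm{MDC}^*(m,n,d)\sim\mathrm{MDC}(m,S_n^m)\sim\frac1{2\sqrt s}.$$

*If the infimum is taken over internal estimators only, the same holds when $s,d\to\infty$ with $s\log d=o(d)$.*

**Proof:** (a) Theorem 1 with $r=m$ shows that $\mathrm{MDC}^*$ is infinite for $s\le0$ and at least $1/s$ otherwise.

Let $s\ge1$, so that $n>(d+1)m$. Any $d+1$ subfamilies of size $n-m$ have an observation in common. By Helly's theorem, the convex hulls of all such subfamilies have a nonempty intersection. This is a halfspace depth region (Donoho and Gasko 1992). Take its centroid, computed within its affine hull, as the estimator. Then $T_n(X)$ and $T_n(X')$ both lie in the convex hull of $X$, and $\mathrm{MDC}(m,T_n)\le1$.

(b) Apply Theorem 2 with $r=m$ and $a=\min(s,d)$. Here $N=s+a+1\le3s\le(s+1)^2$, so

$$\mathrm{MDC}^*\ge\frac1{12s}\sqrt{\frac{\min(s,d)}{\log(s+1)}} .$$

Together with $\mathrm{MDC}^*\ge1/s$ this gives the lower bound.

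For the upper bound we may take $s\ge2$, by (a). With $k=m$ we have $W/m>s-1$, and (3.8) gives

$$\mathrm{MDC}(m,S_n^m)\le\frac1{s-1}+\frac1{2\sqrt{s-1}}. \tag{4.1}$$

Put $t=n/m$. If $t<4(d+1)$, then $s\le6d$ and $s+1\le(d+1)^3$. So $\Delta(s,d)\ge(18s\log(d+1))^{-1/2}$, while (4.1) is at most $3/\sqrt s$. This settles the first case.

If $t\ge4(d+1)$, let

$$p=\left\lfloor\frac{\log(t/4)}{\log(d+1)}\right\rfloor\ge\max\left(1,\frac{\log t}{6\log(d+1)}\right).$$

Then $D_p\le(d+1)^p\le t/4$. Take $k_p=n/(2D_p)\ge2m$ and set the other constants to zero, so that $W=n/2$. From (3.7) and $D_p\le(e(1+d/p))^p$ we get

$$\mathrm{MDC}^*\le\frac2t\,(1+4D_p)^{1/(2p)}\le\frac2t\sqrt{5e\left(1+\frac{6d\log(d+1)}{\log t}\right)} .$$

Here $d\le s$ and $s+1\le t$, so this is at most $C\sqrt{\log(d+1)}\,\Delta(s,d)$.

(c) The upper bound is (4.1), and $S_n^m$ is internal. In Theorem 3 let $q$ be the smallest prime exceeding $\sqrt s$, and let $K=\min(q+1,\lfloor d/(2q^2)\rfloor)$. The prime number theorem gives $q\sim\sqrt s$. Under either hypothesis $K\to\infty$, so $\kappa\sim1/\sqrt s$. The first hypothesis gives $q^2\theta\to0$, and we use (2.5). The second gives $\theta/\kappa\to0$, and we use (2.6). $\square$

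The estimators in Theorem 5 depend on $m$, which is rarely known. The next two results concern the whole curve of a single estimator.

**Corollary 1.** *Let $n\ge(d+2)r$ and $k=\max(r,n/(2d+2))$. For every estimator $T_n$ that resists $r$ contaminants and all $1\le m\le r$,*

$$\mathrm{MDC}(m,S_n^k)\le60\sqrt{\log\lceil n/m\rceil}\ \mathrm{MDC}(m,T_n).$$

**Proof:** Put $W_r=n-(d+1)r\ge r$ and $a=\min(d,\lceil W_r/r\rceil)$. Then $W\ge W_r/2$ and $W/k=\min(W_r/r,d+1)\le2a$. Since $\sqrt k-\sqrt{k-m}\le m/\sqrt k$, (3.8) is at most $4m\sqrt a/W_r$.

In Theorem 2, $N=\lceil(W_r+(a+1)r)/m\rceil$ is at most $5W_r/m$ and at most $\lceil n/m\rceil$. Compare with (2.3). $\square$

**Corollary 2.** *Let $n>(d+1)r$. Among all estimators that resist $r$ contaminants, $S_n^r$ minimizes $\mathrm{MDC}^\circ(m,\cdot)$ simultaneously for all $m\le r$ that divide $n-(d+1)r$. The minimum is*

$$\frac m{n-(d+1)r}.$$

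**Proof:** By (3.8), $S_n^r$ resists $r$ contaminants. Compare (2.2) with (3.6). $\square$

For $d=1$ this is the value $m/(n-2r)$ that Croux (1996) found for the trimmed mean. Corollary 2 also locates the source of the square root law. Contaminants confined to the convex hull of the clean data cost only about $1/s$, in every dimension. The larger order in Theorem 5(c) is caused by contaminants outside it.

## 5 Breakdown Point versus Sensitivity

For a sequence $T=(T_n)$ of estimators in fixed dimension, put

$$\varepsilon^*(T)=\liminf_n\varepsilon^*(T_n),\qquad\gamma(T)=\limsup_n\,n\,\mathrm{MDC}(1,T_n).$$

For $d=1$, Croux (1996) proved that $\gamma(T)\ge1/(1-2\varepsilon^*(T))$, with equality for trimmed means. In higher dimensions the optimum is reached by adding a little trimming of high degree to the Student weights.

**Theorem 6.** *Every sequence of estimators has $\varepsilon^*(T)\le1/(d+1)$. If $\varepsilon^*(T)>0$, then*

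$$\gamma(T)\ge\frac1{1-(d+1)\varepsilon^*(T)}, \tag{5.1}$$

*where $1/0=\infty$. For every $0<\varepsilon<1/(d+1)$, equality holds for some sequence with $\varepsilon^*(T)=\varepsilon$.*

**Proof:** The first two assertions follow from Theorem 1 with $r=n\varepsilon^*(T_n)-1$ and $m=1$.

For the last one, use (3.5) for large $n$ with

$$k_1=\varepsilon n,\qquad p=\lceil\log n\rceil,\qquad k_p=1+\frac n{pD_p},$$

and with all other constants zero. Since $D_p\le(p+1)^d$, we have $W/n\to1-(d+1)\varepsilon$. Also (3.7) gives

$$W\cdot\mathrm{MDC}(1,T_n)\le(1+pD_p)^{1/(2p)}\to1 .$$

Hence $\gamma(T)\le1/(1-(d+1)\varepsilon)$. Applying (3.7) in degree one shows that $\varepsilon^*(T)\ge\varepsilon$. By (5.1), both inequalities are equalities. $\square$

## 6 Examples

**Example 1:** Fix $\nu>1$ and fit a $t$ distribution with $\nu$ degrees of freedom. This corresponds to $k=n/(\nu+d)$. By (3.8) the location estimate has a finite maximum deviation for all $m/n\le1/(\nu+d)$. This is the breakdown value obtained by Dümbgen and Tyler (2005) for the $t$ functional at smooth distributions.

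By (3.9), replacing one observation changes the weighted empirical distribution by at most

$$\frac{\nu+d}{n(\nu-1)}$$

in total variation. So if all observations lie in a set of unit diameter, in any norm, this number bounds the effect of one replacement on the estimate. No condition on the configuration is needed.

**Example 2:** The minimum covariance determinant estimator, S-estimators and the Stahel–Donoho estimator can have breakdown points near $1/2$ at each large data set in general position. The value $1/(d+1)$ is usually associated with monotone M-estimators (Maronna 1976), and degenerate configurations are known to lower breakdown bounds (Davies and Gather 2005). One might therefore suspect that our lower bounds come from allowing degenerate data. The following proposition shows that both the threshold and the square root law persist without them.

**Proposition 2.** *Let $n>d$. Parts (a) and (c) of Theorem 5 remain true if estimators are defined only on data in general position and (1.2) is restricted to such $X$ and $X'$.*

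**Proof:** Only the lower bounds need proof. Let the restricted supremum be $\delta<\infty$. The proof of Lemma 1 gives (2.1) for data in general position.

For such an $X$ and $0<c<1$, pass from $X$ to $x_1+c(X-x_1)$ one observation at a time. The determinants that express general position of the intermediate data sets are polynomials in $c$, nonzero at $c=1$. So all these data sets are in general position, except for finitely many $c$. They lie in the convex hull of $X$. Using (1.1) and (2.1), and letting $c\downarrow0$, we get

$$|f(T_n(X))-f(x_1)|\le n\delta\,R(f,X). \tag{6.1}$$

Fix $Z$ in general position. For arbitrary $X$, the data set $X+Z/j$ is in general position for all large $j$, and its estimates are bounded by (6.1). Define $\tilde T_n(X)$ as their limit along a fixed free ultrafilter.

Then $\tilde T_n$ satisfies (2.1) and (6.1) for all data sets, and it is internal if $T_n$ is. It also has the property in Lemma 2 with $r=m$. To see this, move the exceptional observations into the hyperplane $\{f=0\}$, and apply (2.1) and (6.1) with $R(f,X)=0$.

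The proofs of the bounds on $\mathrm{MDC}$ in Theorems 1 and 3, with $r=m$, use no other property of the estimator. These bounds therefore hold for $\delta$. $\square$

Thus, once $m\ge n/(d+1)$, the deviation of a high breakdown affine equivariant estimator may be finite at every sample in general position, but it cannot be bounded in terms of the diameter of the clean data.
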